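# A Sharp Threshold for Feasible Methods on Nonlinear Programs with an Exact Convex Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible methods for nonlinear programming are believed to be slow when the constraints are very curved, and this belief is the origin of two-phase and Inexact Restoration algorithms. We determine when it is justified for one class of problems: the objective is smooth and strongly convex with condition number $\kappa$, the feasible set is compact and known, and the relaxation to its convex hull is exact. A number $\chi\in[0,1]$ is attached to the feasible set and to the region where the objective may be evaluated. If $\chi<2\sqrt\kappa/(\kappa-1)$, a two-phase algorithm converges to the global solution at a linear rate that does not depend on the dimension. If $\chi>2\sqrt\kappa/(\kappa-1)$ and the constraints are imposed on each of $m$ blocks of variables, every method needs, in the worst case, a number of evaluations exponential in $m$. For all regular equality constraints whose solution set is compact and is not a single point, the threshold for exactly feasible methods is $\kappa=3+2\sqrt2$. Above this value, on one sphere of high dimension, feasible methods need $\Theta(\varepsilon^{-2})$ evaluations just to find an $\varepsilon$-KKT point. On the sphere, the number of infeasible evaluations that removes the difficulty is of order $\sqrt\kappa$, up to a logarithmic factor.

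**Key Words:** Nonlinear programming, feasible methods, two-phase methods, Inexact Restoration, evaluation complexity, lower bounds.

## 1 Introduction

The subject of this paper is the nonlinear program

$$\text{Minimize } f(x)\quad\text{subject to}\quad C(x)=0,\ \ x\in\Omega, \tag{1}$$

where $\Omega$ is a closed convex subset of a Euclidean space and $C$ is a continuous vector function. The feasible set $F$ is assumed to be compact and to have more than one point.

Gradient projection, reduced gradient and gradient restoration methods (Refs. 1–3), like the more recent Riemannian methods, work on $F$ or close to it. Martínez (Ref. 4) started from the objection that, on curved constraints, this discipline makes the path to the solution longer than it needs to be. He proposed an algorithm that restores feasibility only partially and tolerates large violations in its early iterations, and he proved its global convergence. The Inexact Restoration family (Ref. 5) grew from that idea.

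As far as we know, the objection itself has not been turned into a theorem about all feasible methods for (1). The evaluation bounds for Inexact Restoration (Ref. 6) and for Riemannian gradient methods (Ref. 7) have the same order $\varepsilon^{-2}$ in the optimality tolerance, so they do not separate the two families. An example on which one feasible algorithm is slow does not settle the matter either. Another algorithm could take longer steps, use higher derivatives, or restart at random feasible points.

To isolate the cost of feasibility, we use problems that are easy in every other respect. The objective is strongly convex and smooth, with condition number $\kappa$, and its minimizer on the convex hull of $F$ is feasible. The constraints are known, and only evaluations of $f$ are counted. If $f$ can be evaluated anywhere, then $O(\sqrt\kappa\log(1/\varepsilon))$ evaluations give the global solution with relative accuracy $\varepsilon$, for every $F$. We ask what happens when evaluations are confined to a region $Q\supset F$. For this class of problems we prove the following.

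1. *There is a sharp threshold* (Theorem 2.1). A geometric quantity $\chi(F,Q)$ must be compared with $2\sqrt\kappa/(\kappa-1)$. If it is smaller, a two-phase algorithm converges linearly. If it is larger, and the constraints are repeated on $m$ blocks as in the test problems of Ref. 4, then exponentially many evaluations in $m$ are necessary. This holds even for randomized methods that use derivatives of all orders.

2. *The threshold is the same for all regular equality constraints with a compact solution set* (Theorem 6.1). For $Q=F$ it is $\kappa=3+2\sqrt2\approx5.83$, whatever the shape, dimension or codimension of $F$. The reason is topological.

3. *On the sphere, the difficulty persists if only stationarity is required* (Theorem 7.1). In high dimension, the cost of an $\varepsilon$-KKT point jumps from $O(\log(1/\varepsilon))$ to $\Theta(\varepsilon^{-2})$ at the same threshold.

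4. *On the sphere, a large violation in the early iterations is what removes the difficulty* (Theorem 8.1). After $O(\sqrt\kappa\log(2\kappa))$ infeasible evaluations, a method can stay feasible and converge linearly. For large $\kappa$, a multiple of $\sqrt\kappa$ strongly infeasible evaluations is necessary, even if exponentially many feasible ones are allowed.

The closest positive results concern projected gradients on nonconvex sets. The usual contraction argument, in which a projection at most doubles the error (see Ref. 8), requires $\kappa<3$. Barber and Ha (Ref. 9) obtain local linear convergence from concavity coefficients of $F$, and Liu and Barber (Ref. 10) find the exact limits of iterative thresholding. These results concern particular schemes. Our value of $\kappa$ corresponds to $(\kappa-1)/(\kappa+1)=1/\sqrt2$, a constant that also occurs as a sharp isometry bound for $\ell_1$ recovery (Ref. 11).

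Lower bounds of order $\varepsilon^{-2}$ for nonconvex objectives are due to Carmon, Duchi, Hinder and Sidford (Ref. 12) and, with convex constraints, to Hamaguchi, Marumo and Takeda (Ref. 13). An exponential bound for finding stationary points of nondegenerate nonconvex functions in a ball appears in Ref. 14. In our setting the objective is strongly convex, and the whole difficulty comes from the place where it is evaluated. Borrowed tools are credited where they are used.

Section 2 defines $\chi$ and states the threshold theorem. The algorithm is described in Section 3 and analyzed in Section 4. Section 5 proves the exponential lower bound, and Section 6 computes $\chi$. Sections 7 and 8 deal with the sphere. Section 9 discusses the scope of the results.

## 2 General Motivation

All norms are Euclidean. Fix $0<\mu<L$ and write

$$\kappa=\frac L\mu,\qquad c=\frac{L+\mu}2,\qquad b=\frac{L-\mu}2,\qquad \beta_\kappa=\frac{\sqrt{c^2-b^2}}{b}=\frac{2\sqrt\kappa}{\kappa-1}.$$

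The number $\beta_\kappa$ decreases with $\kappa$ and equals $1$ at $\kappa=3+2\sqrt2$. Let $\mathcal S(\mu,L)$ be the class of $\mu$-strongly convex functions, defined on the whole space, with $L$-Lipschitz gradient. It is well known that a differentiable function belongs to this class if and only if

$$\|\nabla f(y)-\nabla f(x)-c(y-x)\|\le b\|y-x\|\quad\text{for all }x,y. \tag{2}$$

**Assumption 2.1.** *The function $f$ belongs to $\mathcal S(\mu,L)$, and its minimizer $x^*$ on the convex hull of the feasible set is feasible.*

Under this assumption, $x^*$ is the unique global solution of (1), and

$$\langle\nabla f(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\operatorname{conv}F. \tag{3}$$

Let $Q\supset F$ be closed. A *$Q$-method* knows $F$, $Q$, $\mu$ and $L$. It chooses points $z^1,z^2,\dots$ in $Q$, receives at each of them the value of $f$ and all the derivatives that exist there, and finally returns a point $z\in F$. Each choice is a measurable function of a random seed and of the previous answers. The rules of the method are defined, and respect any stated budget, for all sequences of answers. The case $Q=F$ describes exactly feasible methods. A larger $Q$ accounts for a restoration tolerance or for trial points on tangent lines.

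A gradient is most informative when it is computed at the center of the set of remaining candidates for $x^*$. If $F$ is curved, that center is infeasible, and a $Q$-method has to look at the candidates from one side. What matters is the distance from the center to $Q$, compared with the spread of the candidates. For $x\in\operatorname{conv}F$, we therefore define

$$V(x)=\min\Big\{\sum_i\alpha_i\|a_i-x\|^2\ :\ x=\sum_i\alpha_ia_i,\ \ a_i\in F,\ \ \alpha_i\ge0,\ \ \sum_i\alpha_i=1\Big\}, \tag{4}$$

with finite sums, and we put $V=+\infty$ elsewhere. This function underlies a measure of nonconvexity due to Cassels (Ref. 15). We set

$$\chi(F,Q)=\min\{\beta\ge0\ :\ \operatorname{dist}(x,Q)^2\le\beta^2V(x)\ \text{ for all }x\in\operatorname{conv}F\}. \tag{5}$$

The first lemma shows that $V$ is a measure of infeasibility and that $\chi$ does not grow when the constraints are repeated. We write $F^m$ and $Q^m$ for Cartesian powers.

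**Lemma 2.1.** *The minimum in (4) is attained, and $V+\|\cdot\|^2$ is convex and lower semicontinuous. Moreover, $V=0$ on $F$ and $V\ge\operatorname{dist}(\cdot,F)^2$, so $\chi(F,Q)\le1$. Finally, $\chi(F^m,Q^m)=\chi(F,Q)$ for all $m$.*

**Proof.** The sum in (4) equals $\sum_i\alpha_i\|a_i\|^2-\|x\|^2$. Hence $V(x)+\|x\|^2$ is the least $s$ such that $(x,s)$ lies in the compact convex set $\operatorname{conv}\{(a,\|a\|^2):a\in F\}$. This proves the first claim, and the second is immediate from (4).

The number $V(x)$ is the least variance of a finitely supported probability measure on $F$ with mean $x$. Taking marginals in one direction and product measures in the other, we see that the function (4) for $F^m$ is $\sum_iV(x_i)$. Also, $\operatorname{dist}(x,Q^m)^2=\sum_i\operatorname{dist}(x_i,Q)^2$. The last claim follows. $\square$

We can now state the main result. Part (a) is proved in Section 4 and part (b) in Section 5.

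**Theorem 2.1.** *Let $F\subset\mathbb R^d$ be compact with more than one point, and let $Q\supset F$ be closed. Put $\chi=\chi(F,Q)$ and $\Delta_m=\operatorname{diam}F^m$. Consider the problems with feasible set $F^m$ that satisfy Assumption 2.1.*

*(a) Suppose that $\chi<\beta_\kappa$. For all $m,N\ge1$ there is a deterministic $Q^m$-method that uses $N$ gradients and, on every such problem, returns $z$ with*

$$\|z-x^*\|^2\le4\Big(1-\frac{(1-\chi^2/\beta_\kappa^2)^2}{48\kappa}\Big)^N\Delta_m^2 .$$

*(b) Suppose that $\chi>\beta_\kappa$. There is $\gamma>0$, depending only on $F$, $Q$ and $\kappa$, with the following property. For every $m$ and every $Q^m$-method that makes at most $e^{\gamma m}$ evaluations, there is such a problem on which, with probability at least $1-5e^{-\gamma m}$,*

$$\|z-x^*\|\ge\gamma\Delta_m\quad\text{and}\quad f(z)-f(x^*)\ge\gamma L\Delta_m^2 .$$

Since $m=1$ is allowed, part (a) needs no block structure.

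## 3 Description of the Algorithm

The algorithm keeps an auxiliary point $x^k\in\operatorname{conv}F$. The first phase moves it to a restored point $y^k$, which is the only place where $f$ is evaluated. The second phase minimizes a combination of a quadratic model of $f$ and the infeasibility measure $V$.

Given $\beta\in[0,\beta_\kappa)$, define

$$s=\sqrt{1+\beta^2},\qquad \nu=c-bs,\qquad \sigma=c-\frac bs,\qquad t=\frac{\nu}{6c\sigma}. \tag{6}$$

The inequality $\beta<\beta_\kappa$ says exactly that $\nu>0$. Thus $0<\nu\le\sigma<c$, $t\le1/(6c)$ and $t\sigma\le1/6$.

**Algorithm 3.1**

Choose $x^0\in F$. For $k=0,1,2,\dots$ perform the following steps.

**Step 1.** *Restoration phase.* Choose any $y^k$ such that

$$\|y^k-x^k\|^2\le\beta^2V(x^k). \tag{7}$$

**Step 2.** *Minimization phase.* Evaluate $\nabla f(y^k)$, and let $x^{k+1}$ be the minimizer of

$$\langle\nabla f(y^k),x-y^k\rangle+\frac\sigma2\Big(\|x-y^k\|^2+V(x)\Big)+\frac{1-t\sigma}{2t}\|x-x^k\|^2. \tag{8}$$

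By Lemma 2.1, the function (8) is lower semicontinuous and strongly convex with modulus $(1-t\sigma)/t$. So the algorithm is well defined. On $F^m$, Step 2 splits into $m$ convex problems in $\mathbb R^d$.

Condition (7) bounds the restoration step by the infeasibility, as Assumption 6.2 of Ref. 4 does. Here, however, the value of the constant is decisive. If $\beta\ge\chi(F,Q)$, a nearest point of $Q$ is an admissible $y^k$. For every $F$, it is admissible to cover the fraction $\min\{1,\beta\}$ of the way to a nearest feasible point.

For the constraints $\|x_i\|^2=1$, $i=1,\dots,m$, used in the experiments of Ref. 4, Step 2 is explicit. We have $V(x)=\sum_i(1-\|x_i\|^2)$ on the product of the unit balls. If $\Pi$ is the projection on that product, then

$$x^{k+1}=\Pi\Big(x^k-\frac{t}{1-t\sigma}\big(\nabla f(y^k)-\sigma y^k\big)\Big).$$

For $d=1$ and exact restoration, this is the clipped update of BinaryConnect (Ref. 16), applied to $f-\frac\sigma2\|\cdot\|^2$.

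## 4 The Algorithm Converges Below the Threshold

Put $e^k=x^k-x^*$ and $w^k=y^k-x^k$, and define

$$u^k=\nabla f(y^k)-\sigma w^k-\nabla f(x^*).$$

The gradient is computed at $y^k$, but the step is taken from $x^k$. The next lemma shows that the resulting loss is at most $(\sigma-\nu)V(x^k)$. This is less than what the term $V$ in (8) recovers.

**Lemma 4.1.** *Suppose that Assumption 2.1 holds. Then*

$$2\langle u^k,e^k\rangle-t\|u^k\|^2\ge\Big(\sigma+\frac\nu2\Big)\|e^k\|^2-\Big(\sigma-\frac\nu2\Big)V(x^k).$$

**Proof.** We omit the index $k$ and write $V=V(x^k)$. By (2) and (6),

$$u=ce+\frac bsw+\zeta,\qquad\text{where }\|\zeta\|\le b\|e+w\|.$$

Let $\xi=\zeta+bse$. Expanding $\|\xi\|^2$ gives

$$2\langle\zeta,e\rangle=\frac{\|\xi\|^2-\|\zeta\|^2}{bs}-bs\|e\|^2\ge\frac{\|\xi\|^2}{bs}-\frac bs\|e+w\|^2-bs\|e\|^2 .$$

When this is inserted in $2\langle u,e\rangle$, the terms in $\langle w,e\rangle$ cancel. We have $2c-bs-b/s=\sigma+\nu$ and, by (7),

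$$\frac bs\|w\|^2\le\frac{b(s^2-1)}sV=(\sigma-\nu)V .$$

Since $bs<c$, it follows that

$$2\langle u,e\rangle\ge(\sigma+\nu)\|e\|^2-(\sigma-\nu)V+\frac{\|\xi\|^2}{c}. \tag{9}$$

On the other hand, $u=\nu e+(b/s)w+\xi$ and $(b/s)^2\|w\|^2\le c\sigma V$. By the choice of $t$,

$$t\|u\|^2\le3t\nu^2\|e\|^2+3tc\sigma V+3t\|\xi\|^2\le\frac\nu2\|e\|^2+\frac\nu2V+\frac{\|\xi\|^2}{2c}. \tag{10}$$

Subtracting (10) from (9) completes the proof. $\square$

We now show that a convex combination of the squared error and the infeasibility decreases geometrically.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds and that $0\le\beta<\beta_\kappa$. Put $\vartheta=1-\beta^2/\beta_\kappa^2$ and $\rho=1-\vartheta^2/(48\kappa)$. Then every sequence generated by Algorithm 3.1 satisfies*

$$\|x^k-x^*\|^2\le\rho^k\|x^0-x^*\|^2,\qquad V(x^k)\le\frac{12\kappa}{\vartheta}\,\rho^k\|x^0-x^*\|^2 .$$

**Proof.** Define $\Phi_k=(1-t\sigma)\|e^k\|^2+t\sigma V(x^k)$. Up to an additive constant, (8) is

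$$\langle u^k+\nabla f(x^*),x\rangle+\frac\sigma2V(x)+\frac1{2t}\|x-x^k\|^2 .$$

By strong convexity, its value at $x^*$ exceeds its minimum by at least $(1-t\sigma)\|e^{k+1}\|^2/(2t)$. Using $V(x^*)=0$ and (3), we obtain

$$\begin{aligned}\Phi_{k+1}&\le\|e^k\|^2-2t\langle u^k,e^{k+1}\rangle-\|e^{k+1}-e^k\|^2\\&\le\|e^k\|^2-2t\langle u^k,e^k\rangle+t^2\|u^k\|^2 .\end{aligned}$$

So, by Lemma 4.1,

$$\Phi_{k+1}\le\Phi_k-\frac{t\nu}2\big(\|e^k\|^2+V(x^k)\big)\le\Big(1-\frac{t\nu}2\Big)\Phi_k .$$

Since $bs<c<L$, we have

$$c\sigma\le c^2-b^2=L\mu,\qquad \nu=\frac{c^2-b^2s^2}{c+bs}=\frac{L\mu\vartheta}{c+bs}\ge\frac{\mu\vartheta}2 .$$

Therefore $t\nu/2=\nu^2/(12c\sigma)\ge\vartheta^2/(48\kappa)$ and $t\sigma=\nu/(6c)\ge\vartheta/(12\kappa)$. Both claims now follow from $\Phi_k\le\rho^k\Phi_0$ and $\Phi_0=(1-t\sigma)\|e^0\|^2$. $\square$

**Proof of Theorem 2.1(a).** Apply Algorithm 3.1 to $F^m$ with $\beta=\chi$. By Lemma 2.1, we may take for $y^k$ a point of $Q^m$ nearest to $x^k$. Return a point $z\in F^m$ nearest to $x^N$. Then $\|z-x^*\|\le2\|x^N-x^*\|$, and Theorem 4.1 applies. $\square$

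## 5 Every Method Fails Above the Threshold

We use the extension theorem of Wells (Ref. 17; see also Ref. 18, Theorem 3.4). It states the following. Let $E\subset\mathbb R^n$ be any set, and let $h:E\to\mathbb R$ and $G:E\to\mathbb R^n$ satisfy

$$\Big|h(y)-h(x)-\tfrac12\langle G(x)+G(y),y-x\rangle\Big|\le\frac b4\|y-x\|^2-\frac1{4b}\|G(y)-G(x)\|^2 \tag{11}$$

for all $x,y\in E$. Then $h$ extends to a differentiable function on $\mathbb R^n$ whose gradient is $b$-Lipschitz and equals $G$ on $E$.

With this theorem we can move the minimizer of a quadratic from $p$ to $v$ without changing the function on a large open set. The constant $\beta_\kappa$ of Section 4 reappears in the description of that set.

**Lemma 5.1.** *For all $p,v\in\mathbb R^n$ there is $f\in\mathcal S(\mu,L)$ such that $f(v)=0$, $\nabla f(v)=0$, and $f(x)=\frac c2\|x-p\|^2$ whenever*

$$\|x-p\|^2>\beta_\kappa^2\|v-p\|^2+\frac{2L}b\,|\langle x-p,v-p\rangle| . \tag{12}$$

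**Proof.** We may assume that $p=0$. Let $E_0$ be the set defined by (12). It does not contain $v$, because $2L/b>1$. Put $h=0$ and $G=0$ on $E_0$, and put $h(v)=-\frac c2\|v\|^2$ and $G(v)=-cv$.

Condition (11) is symmetric in $x$ and $y$, and it is obvious for two points of $E_0$. For $x\in E_0$ and $y=v$, its left side is $\frac c2|\langle x,v\rangle|$. By (12), its right side is

$$\frac b4\Big(\|x\|^2-2\langle x,v\rangle-\beta_\kappa^2\|v\|^2\Big)\ge\frac{L-b}2|\langle x,v\rangle|=\frac c2|\langle x,v\rangle| .$$

Extend $h$ from $E_0\cup\{v\}$ by the theorem of Wells, and set $f=h+\frac c2\|\cdot\|^2$. This function satisfies (2) and has the required values. $\square$

It remains to choose $v\in F^m$ at random, in such a way that any given point of $Q^m$ satisfies (12) with overwhelming probability. We use Hoeffding's inequality (Ref. 19): a sum of independent variables, with values in intervals of lengths $l_i$, exceeds its mean by $a>0$ or more with probability at most $\exp(-2a^2/\sum_il_i^2)$.

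**Proof of Theorem 2.1(b).** Since $\chi>\beta_\kappa$, there are $\bar x\in\operatorname{conv}F$ and $\delta\in(0,1/3)$ such that

$$D:=\operatorname{dist}(\bar x,Q)>0,\qquad\beta_\kappa^2V(\bar x)\le(1-3\delta)D^2 .$$

Let $v_1,\dots,v_m$ be independent random points of $F$, each distributed according to an optimal representation of $\bar x$ in (4). Put $v=(v_1,\dots,v_m)$ and $p=(\bar x,\dots,\bar x)$. Let $f_v$ be the function given by Lemma 5.1. It satisfies Assumption 2.1 on $F^m$, with $x^*=v$.

Write $\Delta=\operatorname{diam}F$, so that $\Delta_m^2=m\Delta^2$. The variables $\|v_i-\bar x\|^2$ lie in $[0,\Delta^2]$ and have mean $V(\bar x)$. Hence the inequality

$$\beta_\kappa^2\|v-p\|^2\le(1-2\delta)mD^2 \tag{13}$$

fails with probability at most $\exp(-2m\delta^2D^4/(\beta_\kappa\Delta)^4)$.

Now fix $x\in Q^m$, so that $\|x-p\|^2\ge mD^2$. The variables $\langle x_i-\bar x,v_i-\bar x\rangle$ have mean zero and lie in intervals of lengths $\Delta\|x_i-\bar x\|$. Put $\eta=\delta b/(2L)$. The inequality

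$$|\langle x-p,v-p\rangle|\le\eta\|x-p\|^2 \tag{14}$$

fails with probability at most $2\exp(-2m\eta^2D^2/\Delta^2)$. If (13) and (14) hold, the right side of (12) is at most $(1-\delta)\|x-p\|^2$. So $f_v$ coincides with $\frac c2\|\cdot-p\|^2$ in a neighborhood of $x$.

Choose $\gamma\in(0,D^2/(4\Delta^2)]$, independent of $m$, such that the two exponentials above are at most $e^{-2\gamma m}$. Run the method on the function $\frac c2\|\cdot-p\|^2$. The evaluation points and the output $z$ of this run are independent of $v$. The probability that (13) fails, or that (14) fails at one of these points, is at most

$$(2e^{\gamma m}+3)e^{-2\gamma m}\le5e^{-\gamma m}.$$

Outside this event, the run on $f_v$ with the same seed receives the same answers and returns the same $z$. Since $\eta\le1/4$ and $c\ge L/2$,

$$\|z-v\|^2\ge(1-2\eta)\|z-p\|^2\ge\frac{mD^2}2,\qquad f_v(z)-f_v(v)=\frac c2\|z-p\|^2\ge\frac{LmD^2}4 .$$

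As $D\le\Delta$, these imply the two inequalities of the theorem. The probability bound holds on average over the finitely many values of $v$, and therefore it holds for one of them. $\square$

## 6 Regular Constraints Have the Same Threshold

By (5), $\chi(F,F)=0$ if and only if $F$ is convex. Since $\beta_\kappa\to0$ as $\kappa\to\infty$, Theorem 2.1(b) applies to exactly feasible methods on every nonconvex compact set, once $\kappa$ is large enough.

We now show that regular equality constraints always give the largest possible value of $\chi$. The argument is modeled on Michael's treatment of paraconvex sets (Ref. 20).

**Lemma 6.1.** *If $F\subset\mathbb R^d$ is compact and $\chi(F,F)<1$, then $F$ is contractible.*

**Proof.** Write $\chi=\chi(F,F)$ and $d_F=\operatorname{dist}(\cdot,F)$. Choose $\theta>1$ with $\theta\chi<1$. The open sets

$$U_a=\{x\notin F:\|x-a\|<\theta d_F(x)\},\qquad a\in F,$$

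cover the complement of $F$. Let $\{\alpha_a\}$ be a locally finite partition of unity subordinate to them. Define $R(x)=\sum_a\alpha_a(x)a$ for $x\notin F$, and $R(x)=x$ for $x\in F$. Then $\|R(x)-x\|\le\theta d_F(x)$, so $R$ is continuous on $\mathbb R^d$.

For $x\notin F$, since a mean minimizes the mean squared distance,

$$V(R(x))\le\sum_a\alpha_a(x)\|a-R(x)\|^2\le\sum_a\alpha_a(x)\|a-x\|^2\le\theta^2d_F(x)^2 .$$

By (5), $d_F(R(x))\le\theta\chi\,d_F(x)$. Hence the iterates of $R$ satisfy

$$\|R^{k+1}(x)-R^k(x)\|\le\theta(\theta\chi)^kd_F(x).$$

They converge locally uniformly to a continuous map from $\mathbb R^d$ into $F$ that fixes every point of $F$. A retract of $\mathbb R^d$ is contractible. $\square$

**Theorem 6.1.** *Let $C$ be continuously differentiable on $\mathbb R^d$. Suppose that $F=\{x:C(x)=0\}$ is compact with more than one point, and that the constraint gradients are linearly independent at every point of $F$. Then $\chi(F,F)=1$. Consequently:*

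*(a) if $\kappa<3+2\sqrt2$, the linear convergence bound of Theorem 2.1(a) holds with $Q=F$;*

*(b) if $\kappa>3+2\sqrt2$, there is $\tau>0$, independent of $m$, such that the exponential lower bound of Theorem 2.1(b) holds with $Q=\{x:\|C(x)\|\le\tau\}$, and hence also with $Q=F$.*

**Proof.** The set $F$ is a compact manifold without boundary. If it is disconnected, it is not contractible. If it is connected, its dimension $j$ is positive and $H_j(F;\mathbb Z_2)\ne0$, so again it is not contractible. By Lemmas 2.1 and 6.1, $\chi(F,F)=1$. This proves (a).

In case (b), $\beta_\kappa<1$. So there are $\bar x\in\operatorname{conv}F$ and a closed ball centered at $\bar x$, of radius greater than $\beta_\kappa\sqrt{V(\bar x)}$, that does not meet $F$. Take $\tau>0$ smaller than the minimum of $\|C\|$ on this ball. Then the ball does not meet $Q$, and so $\chi(F,Q)>\beta_\kappa$. $\square$

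Two examples show what $\chi$ measures. In both, $F$ lies on the unit sphere, so $V(x)=1-\|x\|^2$ on $\operatorname{conv}F$.

*Curvature.* Let $d\ge2$, $0<\alpha<\pi/2$ and $F=\{x:\|x\|=1,\ x_1\ge\cos\alpha\}$. On $\operatorname{conv}F$ we have $\operatorname{dist}(x,F)=1-\|x\|$, and the least value of $\|x\|$ is $\cos\alpha$. Hence

$$\chi(F,F)=\sqrt{\frac{1-\cos\alpha}{1+\cos\alpha}}=\tan\frac\alpha2 .$$

Since $\chi(F,F)$ is invariant under scaling, the threshold depends on the angle through which the constraint turns and not on its radius.

*Tolerance.* Let $F$ be the unit sphere, $0<r\le1$ and $Q=\{x:\|x\|\ge r\}$. This region contains all the tangent hyperplanes. For $\|x\|\le r$,

$$\operatorname{dist}(x,Q)=r-\|x\|\le r(1-\|x\|)\le r\sqrt{V(x)},$$

with equality at $x=0$. Therefore

$$\chi(F,Q)=r. \tag{15}$$

Thus, on a product of many spheres and for large $\kappa$, an efficient method must allow blocks of norm about $2/\sqrt\kappa$. Even a tolerance of ninety percent of the radius is insufficient when $\kappa\ge402$.

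## 7 Feasible Trajectories on the Sphere Are Long

In this section and the next, $F$ is the unit sphere of $\mathbb R^n$. Assumption 2.1 then holds for every $f\in\mathcal S(\mu,L)$ whose unconstrained minimizer lies outside the unit ball. The KKT residual at $z\in F$ is

$$\operatorname{res}(z)=\min_{\lambda\in\mathbb R}\|\nabla f(z)+\lambda z\| .$$

Nonlinear programming algorithms usually aim only at a small residual. To show that this modest goal is also affected, we use the function $\Gamma=\bar f_T$ of Ref. 12. The same function is used on a perturbed ball, with a similar scaling, in Ref. 13.

**Lemma 7.1** (Ref. 12). *There is an absolute constant $K\ge1$ such that, for each $T\ge1$, there is a smooth function $\Gamma:\mathbb R^T\to\mathbb R$ with the following properties:*

*(i) $\nabla\Gamma$ is $K$-Lipschitz, and $\|\nabla\Gamma\|\le23\sqrt T$;*

*(ii) if $|x_T|<1$, there is $j$ with $|x_j|<1$ and $|\partial_j\Gamma(x)|>1$;*

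*(iii) if $|x_j|<1/2$ for $j=i,\dots,T$, then $\Gamma(x)=\Gamma(x_1,\dots,x_i,0,\dots,0)$.*

Properties (i) and (ii) are Lemmas 3 and 2 of Ref. 12. Property (iii) is immediate from the definition of $\bar f_T$.

We also need random directions. Split off $T+1$ disjoint groups of $B=\lfloor n/(T+1)\rfloor$ coordinates. Let $u_j$ have independent, equally likely entries $\pm B^{-1/2}$ on the $j$-th group and zeros elsewhere. The vectors $u_1,\dots,u_{T+1}$ are independent and orthonormal. By Hoeffding's inequality, for each fixed $x$ and each $\theta>0$,

$$\operatorname{Prob}\{|\langle u_j,x\rangle|>\theta\|x\|\}\le2e^{-B\theta^2/2}. \tag{16}$$

**Theorem 7.1.** *Let $F$ be the unit sphere of $\mathbb R^n$, $0<r\le1$ and $Q=\{x:r\le\|x\|\le2\}$. Consider the problems that satisfy Assumption 2.1, and let $0<\varepsilon\le L/2$.*

*(a) For every $\kappa$, an $F$-method finds $z$ with $\operatorname{res}(z)\le\varepsilon$ in at most $2+72L^2/\varepsilon^2$ evaluations.*

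*(b) If $r<\beta_\kappa$, a $Q$-method does so in $O(\log(L/\varepsilon))$ evaluations, with a constant that depends only on $\kappa$ and $r$. For $r=1$ it is an $F$-method.*

*(c) If $r>\beta_\kappa$, there is $\gamma>0$, depending only on $\kappa$ and $r$, with the following property. If $n$ is large enough in terms of $\kappa$, $r$ and $L/\varepsilon$, then for every $Q$-method with at most $\gamma L^2/\varepsilon^2-1$ evaluations there is a problem on which $\operatorname{res}(z)>\varepsilon$ with probability at least $1/2$.*

**Proof.** For (a) and (b), consider the standard projected gradient iteration from $x^0\in F$, in which $x^{k+1}$ minimizes $\langle\nabla f(x^k),x-x^k\rangle+L\|x-x^k\|^2$ on $F$. Comparison with $x^*$, together with convexity, gives $f(x^1)\le f(x^*)+L\|x^0-x^*\|^2$. Comparison with $x^k$ and the optimality condition of the step give

$$f(x^{k+1})\le f(x^k)-\frac L2\|x^{k+1}-x^k\|^2,\qquad\operatorname{res}(x^{k+1})\le3L\|x^{k+1}-x^k\| .$$

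So the shortest of the steps with $1\le k\le N$ ends at a point whose residual is at most $3L\sqrt{2/N}\,\|x^0-x^*\|$. Since $\|x^0-x^*\|\le2$, this proves (a).

For (b), note that (15) holds for the present $Q$ as well. Obtain $x^0$ with $\|x^0-x^*\|\le\varepsilon/(5L)$ from Theorem 2.1(a), with $m=1$, and then apply the preceding bound with $N=1$. If $r=1$, all the evaluation points lie on $F$.

We turn to (c). Choose $R>1$ and $\eta\in(0,b)$ such that

$$\eta\le\mu(R-1),\qquad R\beta_{\kappa'}<r,\qquad\text{where }\kappa'=\frac{L-\eta}{\mu+\eta}.$$

The numbers $R$ and $\eta/L$ can be chosen to depend only on $\kappa$ and $r$. Put $\gamma=(\eta/(92KL))^2$, $T=\lfloor\gamma L^2/\varepsilon^2\rfloor$ and $M=46\sqrt T$. We may assume that $T\ge1$, and that the method evaluates $f$ at $z^1,\dots,z^{T-1}$ and returns $z^T$.

*The problem.* Let $g$ be the function of Lemma 5.1 for the class $\mathcal S(\mu+\eta,L-\eta)$, with $p=0$ and $v=Ru_{T+1}$. This class has the same $c$, and $b$ is replaced by $b-\eta$. Define

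$$H(x)=\frac{\eta}{KM^2}\,\Gamma\big(M\langle u_1,x\rangle,\dots,M\langle u_T,x\rangle\big),\qquad f=g+H .$$

By (i), $\nabla H$ is $\eta$-Lipschitz and $\|\nabla H\|\le\eta/(2K)$. So $f$ satisfies (2). Moreover, $\|\nabla f(v)\|<\mu(R-1)$. Hence the unconstrained minimizer of $f$ is at distance less than $R-1$ from $v$ and lies outside the unit ball. Thus Assumption 2.1 holds.

*The run.* Let $H_i$ be the function $H$ with $u_{i+1},\dots,u_T$ replaced by zero. Consider the auxiliary run in which the evaluation at $z^i$ is answered with the function $\frac c2\|\cdot\|^2+H_i$. In this run, $z^i$ is independent of $u_i,\dots,u_{T+1}$. Choose $\theta\in(0,1/(4M))$ such that

$$r^2>R^2\beta_{\kappa'}^2+\frac{4(L-\eta)}{b-\eta}R\theta .$$

By (16), for large $n$ the following event has probability at least $1/2$:

$$|\langle u_j,z^i\rangle|\le2\theta\quad\text{for all }1\le i\le T\text{ and }i\le j\le T+1 .$$

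On this event, Lemma 5.1 and (iii) show that $f=\frac c2\|\cdot\|^2+H_i$ near $z^i$. So the auxiliary run is the true run on $f$.

*The residual.* At $z=z^T$ we have $\nabla f(z)=cz+\nabla H(z)$ and $|M\langle u_T,z\rangle|<1$. By (ii), there is $j$ with $|\langle u_j,z\rangle|<1/M$ and $|\langle u_j,\nabla H(z)\rangle|>\eta/(KM)$. Therefore

$$\operatorname{res}(z)\ge\big|\big\langle u_j,\nabla H(z)-\langle\nabla H(z),z\rangle z\big\rangle\big|>\frac\eta{KM}-\frac{\eta}{2KM}=\frac{\eta}{92K\sqrt T}\ge\varepsilon .$$

Averaging over the vectors $u_j$ gives a fixed $f$ with the required property. $\square$

The order in (c) is the one that holds for general nonconvex functions. So, above the threshold, strong convexity does not improve the worst-case order of a feasible method on the sphere.

## 8 The Number of Infeasible Evaluations on the Sphere

Ref. 4 recommends tolerating infeasibility mainly in the early iterations. We now let the method evaluate $f$ anywhere and count the violations that it needs. The lower bound combines a maximum of linear functions, as in Nemirovski and Yudin (Ref. 21), with a wall function, an idea of Bubeck, Jiang, Lee, Li and Sidford (Ref. 22).

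**Theorem 8.1.** *Let $F$ be the unit sphere of $\mathbb R^n$, and consider the problems that satisfy Assumption 2.1.*

*(a) There is a deterministic method that makes $O(\sqrt\kappa\log(2\kappa))$ initial evaluations and then evaluates $f$ only on $F$. After $N$ further evaluations it returns $z$ with $\|z-x^*\|^2\le(1-3/(256\kappa))^N$.*

*(b) Suppose that $T=\lfloor\sqrt\kappa/3000\rfloor\ge1$. There is $\gamma>0$, depending only on $\kappa$, such that the following holds for all large $n$. If a method makes at most $e^{\gamma n}$ evaluations, and at most $T$ of them are at points of norm less than $1/2$, then there is a problem on which $\|z-x^*\|\ge1/2$ with probability at least $1/2$.*

**Proof.** (a) The accelerated projected gradient method on the unit ball satisfies

$$f(x^k)-f(x^*)\le\frac{2L\|x^0-x^*\|^2}{(k+1)^2}$$

(Ref. 23, Theorem 4.4). By strong convexity and (3), it halves the distance to $x^*$ in $\lceil4\sqrt\kappa\rceil$ steps. Restart it until this distance is guaranteed to be at most $1/(8\kappa)$, and project the result on $F$. This gives a feasible point within $1/(4\kappa)$ of $x^*$.

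From that point, run Algorithm 3.1 with $\beta=\beta_\kappa/2$, so that $\vartheta=3/4$ and $\beta^2\ge1/\kappa$. Theorem 4.1 gives $V(x^k)\le1/\kappa$ for all $k$. Hence

$$\operatorname{dist}(x^k,F)=1-\|x^k\|\le V(x^k)\le\beta\sqrt{V(x^k)},$$

and exact restoration satisfies (7) at every iteration. The error bound follows from Theorem 4.1, after a final projection on $F$.

(b) *The problem.* Take $u_1,\dots,u_{T+1}$ as in Section 7, and write $w=u_{T+1}$. Put

$$\alpha=\frac1{40},\qquad\theta=\frac\alpha{\sqrt T},\qquad\delta=\frac\theta{30T},\qquad\omega=\frac\delta{20}.$$

Let $S(x)=\max\{\langle y,x\rangle:\|y\|\le1,\ |\langle y,w\rangle|\le\alpha\}$. Then $S(x)\le\|x\|$, with equality if $|\langle w,x\rangle|\le\alpha\|x\|$. Define

$$\begin{aligned}\psi_0(x)&=2S(x)-\tfrac14,\\ \psi_j(x)&=-\langle u_j,x\rangle-j\delta\qquad(1\le j\le T),\\ \psi_{T+1}(x)&=-\theta\langle w,x\rangle-(T+1)\delta .\end{aligned}$$

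The function $\psi=\max_{0\le j\le T+1}\psi_j$ is convex and $2$-Lipschitz. Set

$$f(x)=\min_y\Big\{\psi(y)+\frac{\|y-x\|^2}{2\omega}\Big\}+\frac\theta{16}\|x\|^2 . \tag{17}$$

The first term is the Moreau envelope of $\psi$. It is convex, has a $(1/\omega)$-Lipschitz gradient, and lies between $\psi-2\omega$ and $\psi$. The minimizing $y$ is within $2\omega$ of $x$. So the values of $f$ near a point $z$ do not change if $\psi$ is replaced by another convex $2$-Lipschitz function that agrees with it on the ball of radius $3\omega$ about $z$.

The function $f$ is $(\theta/8)$-strongly convex, and its condition number is at most

$$1+\frac8{\theta\omega}=1+7.68\cdot10^6\,T^2\le\kappa .$$

Hence $(8\mu/\theta)f\in\mathcal S(\mu,L)$. We ignore this fixed factor from now on.

*The solution.* Since $(T+1)\delta+2\omega\le\theta/10$, the term $\psi_{T+1}$ gives

$$f(x)\ge-\theta\big(\langle w,x\rangle+0.1\big)\quad\text{for all }x. \tag{18}$$

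Let $\hat x=2w+2\theta\sum_{j\le T}u_j$. Then $\|\hat x\|^2\le5$ and $S(\hat x)\le4\alpha$, so $\psi_0(\hat x)\le-2\alpha$ and $\psi(\hat x)\le-2\theta$. Thus $f(\hat x)<-1.6\,\theta$, while (18) gives $f\ge-1.1\,\theta$ on the unit ball. So the unconstrained minimizer lies outside the ball, and Assumption 2.1 holds.

The point $\hat x/3$ is in the ball. By convexity and $\psi(0)\le0$,

$$f(x^*)\le f(\hat x/3)\le-\frac{2\theta}3+\frac{5\theta}{144}<-0.63\,\theta .$$

By (18), $\langle w,x^*\rangle\ge0.53$.

*The run.* Call an evaluation point *inner* if its norm is less than $1/2$. For $0\le i\le T$, let

$$\psi^{(i)}(x)=\max\{2\|x\|-\tfrac14,\ \psi_1(x),\dots,\psi_i(x)\}.$$

Consider the auxiliary run in which each evaluation is answered using $\psi^{(i)}$ in place of $\psi$ in (17). Here $i$ is the number of inner points chosen so far, including the current one. This run is independent of $w$, and its $i$-th inner point is independent of $u_i,\dots,u_T$. Consider the event on which:

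- $|\langle w,z\rangle|\le\omega\|z\|$ at every evaluation point and at the output;
- $|\langle u_j,z\rangle|\le\omega\|z\|$ whenever $z$ is the $i$-th inner point and $i\le j\le T$.

By (16), this event fails with probability at most $2(e^{\gamma n}+1+T^2)e^{-B\omega^2/2}$. This is at most $1/2$ if $\gamma=\omega^2/(4(T+1))$ and $n$ is large.

Suppose that the event occurs. Let $z$ be an evaluation point, let $i$ be the corresponding count, and let $\|x-z\|\le3\omega$. We claim that $\psi(x)=\psi^{(i)}(x)$. First, $|\langle w,x\rangle|\le\omega\|x\|+4\omega$. If $\|x\|\ge1/20$, this is at most $81\omega\|x\|\le\alpha\|x\|$, and therefore

$$\psi_0(x)=2\|x\|-\tfrac14 . \tag{19}$$

If $z$ is not inner, then $\|x\|\ge1/4$. So (19) holds, and $2\|x\|-\frac14\ge\|x\|\ge\psi_j(x)$ for all $j\ge1$. The claim follows in this case.

If $z$ is inner, then $i\ge1$ and $|\langle u_j,x\rangle|\le4\omega$ for $i\le j\le T+1$. For $j>i$ this gives

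$$\psi_j(x)\le4\omega-(i+1)\delta<-4\omega-i\delta\le\psi_i(x).$$

If $\|x\|\ge1/20$, the claim now follows from (19). If $\|x\|<1/20$, it follows from

$$\psi_0(x)\le2\|x\|-\tfrac14<-0.15<\psi_1(x).$$

So the auxiliary run is the true run on $f$. Its output satisfies

$$\|z-x^*\|\ge\langle w,x^*-z\rangle\ge0.53-\omega\ge\tfrac12 .$$

Averaging over the vectors $u_j$ completes the proof. $\square$

## 9 Final Remarks

For strongly convex smooth objectives with an exact convex relaxation, the objection to feasible methods that motivated Ref. 4 is correct above an explicit threshold. There, no choice of steps, derivatives or random restarts compensates for staying close to the constraints. Below the threshold, a two-phase iteration converges linearly to the global solution. On the sphere, the remedy proposed in Ref. 4 is also the right one: large violations are necessary, and they can be confined to the early iterations.

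The results have definite limits. They count evaluations of the objective and regard computations with the constraints as free. Step 2 of Algorithm 3.1 is a convex problem and is explicit for spheres, but it may be expensive for a general set. The lower bounds are worst-case statements in high dimension, for repeated constraints or for the sphere.

Three questions remain open. We do not treat the boundary case $\chi=\beta_\kappa$. We do not know for which values of $\chi$ the factor $\kappa$ in Theorem 2.1(a) can be reduced to $\sqrt\kappa$. Finally, a factor $\log\kappa$ separates the two parts of Theorem 8.1.
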